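\documentclass[onecolumn,english]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Noise Correlations and the Time Resolution of Eigenfunction Expansions for $\theta$-Neuron Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The firing rate of a noisy neuronal population is often computed from the eigenfunctions of a Fokker-Planck operator. Naundorf, Geisel and Wolf applied this method to the generalized $\theta$-neuron driven by Ornstein-Uhlenbeck noise with correlation time $\tau_c$, taking the eigenfunctions to be a basis. Here we prove two lower bounds that limit the method. The first holds for all parameter values, all spike phases and every bounded $C^1$ onset term whose slope vanishes at infinity. If the expansion is truncated at a large decay rate $\rho$, then for some uniformly bounded initial ensemble its coefficients and its remainder constant add up to at least $\exp(c_*\tau_c\rho)$. Hence the eigenfunctions are never a basis, and for Baire-generic ensembles the series does not represent the rate from any time $t_0<c_*\tau_c$ onward. The constant $c_*>0$ is absolute, but our proof makes it very small. The second bound concerns the transmission functions of the classical $\theta$-neuron for modulations of the mean current $I_0$ and of the noise amplitude $\sigma$. Let $\Lambda=(\sigma\tau_c^2/\tau^2)^{2/3}\to\infty$ at fixed $I_0/\sigma$, where $\tau$ is the time constant of the neuron. The moduli of the coefficients in any eigenfunction series for these functions then sum to at least $\exp[(2^{-5/3}-o(1))\Lambda]$, although the functions themselves are at most $e^{o(\Lambda)}$. In the step response this exponential cancellation persists at every fixed time below $\tau_c/3$.
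\end{abstract}
\maketitle

\section{Introduction}

A large population of noisy neurons is described by a probability density, and its firing rate is a flux of that density. Expanding the density in eigenfunctions of the Fokker-Planck operator turns the rate into a sum of damped exponentials. A few slow modes describe the late relaxation, and one expects that further modes resolve ever faster parts of the response. Here we show that, for $\theta$-neurons in correlated noise, this refinement meets a limit set by the correlation time $\tau_c$.

Our setting is that of Naundorf, Geisel and Wolf \cite{NGW}. They added an adjustable action potential (AP) onset term to the $\theta$-neuron \cite{EK} and asked how fast a population can follow modulations of its mean input and of its noise amplitude. To answer this for correlated noise they wrote the linear response as a series over Fokker-Planck eigenmodes, which they computed from a sparse matrix. They state without proof that the eigenfunctions form a basis and that every time dependent solution can be expanded in them.

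We first show that both statements fail for every choice of parameters (Theorem~\ref{th1}). At large values of the noise the neuron is a fast clock, whose timing errors accumulate slowly at first and rapidly later. High-frequency oscillations of the rate therefore survive for a fraction of $\tau_c$ and then die abruptly. Strongly damped exponentials can imitate such a delayed decay only with exponentially large coefficients.

Theorem~\ref{th1} concerns worst-case and generic initial ensembles. We then turn to the two stimuli studied in \cite{NGW}. For the classical $\theta$-neuron in the limit of slow or strong noise we find the same effect, with explicit constants (Theorem~\ref{th2}). The response outlasts the decay of its modes by at least $\tau_c/3$.

Eigenfunction expansions of population dynamics were developed mainly for white noise \cite{Knight,Mattia} and underlie several reduced rate models \cite{Schaffer,Augustin}. For integrate-and-fire neurons, Gibbs-type effects were noted in \cite{Deniz}, and the spectrum, the resolvent and defective eigenvalues were recently characterized in \cite{Falorsi}. The response of the $\theta$-neuron in correlated noise was computed by matrix continued fractions in \cite{Franzen}. We know of no earlier result on the validity of the expansion for this model. The closest mathematical work concerns explicitly solvable operators. The expansion for the complex harmonic oscillator converges only after a critical time \cite{DK}. For a phase with constant drift and constant input sensitivity, the Fokker-Planck operator splits into shifted harmonic oscillators, whose large spectral projections are known exactly \cite{Wang,MSV}. The $\theta$-neuron has no such splitting, and its onset term need not be analytic.

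We borrow three ideas. The use of approximate eigenfunctions to rule out a basis is due to Davies \cite{Davies}; see \cite{DSZ} for exponential accuracy with analytic coefficients. Estimates on shrinking discs come from the abstract Cauchy-Kovalevskaya theorem \cite{Nirenberg}. Complex membrane potentials are familiar from the Lorentzian description of quadratic neurons \cite{MPR}.

\section{Material and Methods}

\subsection{Model}

The generalized $\theta$-neuron is
\begin{equation}
\tau\dot V=V^2+I_0+\psi(V)+\sigma z(t),\qquad \E z(t)z(t')=e^{-|t-t'|/\tau_c},
\end{equation}
with $V=\pm\infty$ identified. Here $z$ is a centered Ornstein-Uhlenbeck process and $\sigma,\tau,\tau_c>0$. The onset term $\psi$ is any bounded $C^1$ function with $\psi'(V)\to0$ as $|V|\to\infty$. Ref.~\cite{NGW} uses $\psi=\alpha(1+\tanh\beta V)$, and $\psi=0$ gives the classical model.

From now on \emph{time is measured in units of $\tau_c$}, and $V$ is multiplied by $\tau_c/\tau$. This gives
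\begin{equation}
\dot V=V^2+Q(j+z)+\Psi(V),\qquad dz=-z\,dt+\sqrt2\,d\mathcal W,\qquad Q=\frac{\sigma\tau_c^2}{\tau^2},\quad j=\frac{I_0}{\sigma},
\end{equation}
where $\Psi$ is the rescaled onset term and $\mathcal W$ is a Brownian motion. With $V=\tan(\theta/2)$,
\begin{equation}
\dot\theta=v(\theta,z)=f(\theta)+zg(\theta),\qquad f=1-\cos\theta+(Qj+\Psi)(1+\cos\theta),\quad g=Q(1+\cos\theta).
\end{equation}
The function $f$ is $C^1$ on the circle and $f(\pi)=2$. Our phase differs from that of \cite{NGW} by a smooth change of variable fixing $\pi$. This affects neither the eigenvalues, nor the series for the rate, nor the basis property. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Ensemble dynamics}

Let $\gamma(z)$ be the standard Gaussian density, and write the density of the ensemble as $\gamma(z)q(\theta,z,t)$. Then
\begin{equation}
\partial_tq=Lq=-\partial_\theta(vq)+\mathcal Oq,\qquad \mathcal O=\partial_z^2-z\partial_z .
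\end{equation}
We work in $\mathcal H=L^2(\gamma\,d\theta\,dz)$ and put $\langle p,q\rangle=\iint pq\,\gamma\,d\theta\,dz$. In this space $\mathcal O$ is self-adjoint, so the noise alone has an orthonormal eigenbasis. We use three standard facts \cite{Bogachev}.
\begin{enumerate}
\item[(G1)] $-\mathcal O\ge z^2/4-1/2$ as quadratic forms.
\item[(G2)] (Fernique) $\E\exp(c\|z\|^2)<\infty$ for some $c>0$, where $\|z\|$ is the $C^{1/3}$ norm of the path on a bounded interval. The same holds for the supremum norm of any continuous Gaussian process there.
\item[(G3)] (Nelson) $\|\phi_1(z(0))\phi_2(z(1))\|_{L^p}\le\|\phi_1\|_{L^2(\gamma)}\|\phi_2\|_{L^2(\gamma)}$ for $p=2/(1+e^{-1})>1$.
\end{enumerate}

Let $Z$ be the noise process started at $z$, and let $\dot\Theta=-v(\Theta,Z)$ with $\Theta_0=\theta$. The Feynman-Kac formula reads
\begin{equation}
(e^{tL}q)(\theta,z)=\E\big[q(\Theta_t,Z_t)J_t\big],\qquad J_t=\frac{\partial\Theta_t}{\partial\theta}=\exp\Big(-\int_0^t\partial_\theta v(\Theta_u,Z_u)\,du\Big).\label{FK}
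\end{equation}
For a fixed noise path, the map $q\mapsto q(\Theta_t)J_t$ has norm at most $\sup_\theta J_t^{1/2}\le\exp(C\int_0^t(1+|Z|))$ on $L^2(d\theta)$. By (G1), Eq.~(\ref{FK}) therefore defines a strongly continuous semigroup on $\mathcal H$. By It\^o's formula, the domain of its generator contains all compactly supported functions that are $C^1$ in $\theta$ and $C^2$ in $z$.

\begin{lemma}\label{lem1}
The spectrum of $L$ consists of isolated eigenvalues $\lambda_k$, and $\sum_ke^{t\re\lambda_k}<\infty$ for every $t>0$, even when multiplicities are counted. In particular $n(\rho):=1+\#\{k:\re\lambda_k>-\rho\}=e^{o(\rho)}$.
\end{lemma}

\begin{proof}
The squared moduli of the eigenvalues of an operator sum to at most its squared Hilbert-Schmidt norm. It thus suffices to show that $e^{tL}$ is Hilbert-Schmidt for each $t>0$.

Condition on $Z_t=z'$, and let $\eta$ be the standardized value of the resulting bridge at time $t/2$. Then $Z_u=Z^0_u+\eta k(u)+Y_u$. Here $Z^0$ is deterministic with $|Z^0|\le|z|+|z'|$, the function $k$ satisfies $0<k\le1$ on $(0,t)$, and $Y$ is a Gaussian process independent of $\eta$ whose law does not depend on $z,z'$. Put $M=1+|z|+|z'|+|\eta|+\|Y\|_\infty$.

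On the arc $|\theta-\pi|\le\ell=c/M$ we have $v\ge1$, so $\Theta$ crosses this arc in time at most $2\ell\le t/8$. Hence it lies outside the arc at some time in $[3t/8,t/2]$. Its speed is at most $CM$, so $g(\Theta)\ge c\ell^2$ for a further time $c\ell/M$. Consequently
\[
-\partial_\eta\Theta_t=\int_0^tk(u)g(\Theta_u)\frac{J_t}{J_u}\,du\ \ge\ e^{-CM}.
\]
Also $J_t\le e^{CM}$, and $\Theta$ makes at most $CM$ turns. Change variables from $\eta$ to $\Theta_t$ on each unit interval, sum with the Gaussian weight of $\eta$, and average over $Y$ using (G2). For every $\phi\ge0$ this gives
\[
\E\big[\phi(\Theta_t)J_t\,\big|\,Z_t=z'\big]\le Ce^{C(|z|+|z'|)}\int\phi\,d\theta .
\]
So the kernel of $e^{tL}$ is at most $Ce^{C(|z|+|z'|)}$ times the Mehler kernel of $e^{t\mathcal O}$. The square of the Mehler kernel times $\gamma(z)\gamma(z')$ is a nondegenerate Gaussian, which proves the claim.
\end{proof}

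\subsection{Time dependent firing rate}

As in \cite{NGW}, the rate is the flux through a spike phase $\theta_s$:
\begin{equation}
\nu_q(t)=\Phi(e^{tL}q),\qquad \Phi(q)=\int v(\theta_s,z)q(\theta_s,z)\gamma(z)\,dz .
\end{equation}
For bounded continuous $q$, Eq.~(\ref{FK}) shows that $\nu_q$ is continuous and that $|\nu_q(t)|\le Ce^{Ct}\|q\|_\infty$. Let $\vartheta$ be the sawtooth function equal to $(\theta-\theta_s)/2\pi$ on $[\theta_s,\theta_s+2\pi)$. Testing the Fokker-Planck equation with smooth approximations of $\vartheta$ gives $\frac{d}{dt}\langle\vartheta,e^{tL}q\rangle=\langle v/2\pi,e^{tL}q\rangle-\nu_q(t)$. The Laplace transform of the rate is therefore
\begin{equation}
\hat\nu_q(\lambda)=\big\langle v/2\pi-\lambda\vartheta,(\lambda-L)^{-1}q\big\rangle+\langle\vartheta,q\rangle .\label{lap}
\end{equation}
This function is meromorphic in $\mathbb C$. If $p$ is compactly supported, $C^1$ in $\theta$ and $C^2$ in $z$, and $\lambda$ is not an eigenvalue, an integration by parts gives
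\begin{equation}
\hat\nu_q(\lambda)=\Phi(p)\qquad\text{for }q=(\lambda-L)p.\label{flux}
\end{equation}

Let $a_k(q)$ be the residue of $\hat\nu_q$ at $\lambda_k$, with each eigenvalue listed once. It is a bounded linear functional of $q$. The eigenfunction expansion asserts that
\begin{equation}
\nu_q(t)=\sum_ka_k(q)e^{\lambda_kt}.\label{series}
\end{equation}
We measure its truncation at decay rate $\rho$ by the size of the retained coefficients plus the constant in the remainder:
\begin{equation}
M_\rho(q)=\sum_{\re\lambda_k>-\rho}|a_k(q)|+\sup_{t\ge0}e^{\rho t}\Big|\nu_q(t)-\sum_{\re\lambda_k>-\rho}a_k(q)e^{\lambda_kt}\Big| .
\end{equation}
This is a seminorm with values in $[0,\infty]$.

By an \emph{ensemble} we mean a bounded continuous $q\ge0$ with $\int q\,d\theta=1$ for every $z$. The noise is then stationary, and only the phases are out of equilibrium. Ensembles form a complete metric space under the supremum norm.

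\subsection{Wave packets}

The next lemma solves, with exponential accuracy, the equation for the logarithm of a wave packet. Let $0<h\le\delta$ and $\mu\in\mathbb C$ with $|\mu|<2$, and let $\kappa:[0,7]\to[0,2]$ be continuous. Put $b=1/(1+\delta\kappa(s)x)$ and $d=(1+\delta x)b$, and define
\begin{equation}
\mathcal N[S]=b\,(S_x^2+hS_{xx}-\mu\kappa x)+(2hb_x+\delta^2d)S_x+h^2b_{xx}+h\delta^2d_x .
\end{equation}
For $\delta=h=0$ the equation $S_s=\mathcal N[S]$ has the solution
\begin{equation}
S_0=-\frac{x^2}{4(1+s)}+\mu A(s)x+\mu^2B(s),\qquad A=-\frac1{1+s}\int_0^s(1+u)\kappa(u)\,du,\quad B=\int_0^sA^2 .\label{S0}
\end{equation}

\begin{lemma}\label{lem2}
There are absolute constants $\delta_0,C$ such that the following holds for $\delta\le\delta_0$. There is a function $S=S_0+S_1$, polynomial in $x$, $C^1$ in $s$ and holomorphic in $\mu$, with
\[
|S_1|+|\partial_sS_1|\le C\delta,\qquad |S_s-\mathcal N[S]|\le e^{-10/h}
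\]
for $0\le s\le7$ and all complex $|x|\le50$.
\end{lemma}

\begin{proof}
For $u=\sum u_nx^n$ let $\|u\|_R=\sum|u_n|R^n$. This norm is submultiplicative, and $\partial_R\|u\|_R=\|u_x\|_R$. We use the shrinking radius $R(s)=150e^{3(7-s)}$. With $u=\partial_xS_1$,
\[
\mathcal N[S]-\partial_sS_0=\mathcal G(u):=bu^2+hbu_x+D_1u+D_0,
\]
where $D_1=2b\,\partial_xS_0+2hb_x+\delta^2d$ and $D_0=\mathcal N[S_0]-\partial_sS_0$. For small $\delta$ and $R\le R(0)$, the functions $b-1$, $b_x$, $D_0$ and $\partial_xD_0$ have norm at most $C\delta$. Since $|A|\le14$, we also have $\|D_1\|_R\le2R+113$ and $\|\partial_xD_1\|_R\le C$.

Let $\Pi$ truncate power series at degree $N=\lceil10/h\rceil$. Define $S_1$ by the finite system of ordinary differential equations $\partial_sS_1=\Pi\mathcal G(u)$ with $S_1(0)=0$. Polynomials of degree at most $N$ satisfy $h\|u_x\|_R\le(11/R)\|u\|_R$. Applying this to $u_x$, we find that as long as $\|u\|_R\le1$,
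\[
\|u_s\|_R\le\|\partial_x\mathcal G(u)\|_R\le(2R+119)\|u_x\|_R+C\|u\|_R+C\delta .
\]
Since $R'=-3R\le-(2R+119)$, the upper right derivative of $\|u\|_{R(s)}$ is at most $C\|u\|_{R(s)}+C\delta$. By Gronwall's inequality the solution exists on $[0,7]$ and obeys $\|u\|_{R(s)}\le C\delta<1$. Hence $\|\mathcal G(u)\|_{150}\le C\delta\le1$, which gives the first bound. The residual is $(\Pi-1)\mathcal G(u)$, and on $|x|\le50$ its modulus is at most $3^{-N}$. The system is polynomial in $\mu$, so its solution is holomorphic in $\mu$.
\end{proof}

\subsection{Dynamic response theory with complex noise}

In this subsection $\psi=0$ and $\theta_s=\pi$. Put $\Lambda=Q^{2/3}$, assume $\Lambda\ge1$, and let $U=V/\Lambda$. Then
\begin{equation}
\dot U=\Lambda(U^2+E),\label{ric}
\end{equation}
with $E=(j+z)/\sqrt\Lambda$. We shall allow continuous complex inputs with $\im E\ge0$. These preserve the closed upper half-plane, including the point $\infty$. Square roots are principal.

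\begin{lemma}\label{lem3}
Let $\im E\ge y>0$ on an interval starting at $u_0$, and let $U(u_0)$ be any point of the closed upper half-plane. For times $u'\ge u\ge u_0+\Lambda^{-1/2}$ in this interval,
\begin{gather}
\frac{\im U(u)}{1+|U(u)|^2}\ge cy\Big(1+\max_{[u-1/\Lambda,u]}|E|\Big)^{-3},\label{apriori}\\
\Big|\exp\Big(2\Lambda\int_u^{u'}U\Big)\Big|=\frac{\im U(u')}{\im U(u)}\exp\Big(-\Lambda\int_u^{u'}\frac{\im E}{\im U}\Big).\label{contr}
\end{gather}
If moreover $|E|\le M$ and $|E(u_1)-E(u_2)|\le M|u_1-u_2|+\eta|u_1-u_2|^{1/3}$ on the interval, then
\begin{equation}
\big|U(u)-i\sqrt{E(u)}\big|\le C(M,y)\,\big(\Lambda^{-1}+\eta\Lambda^{-1/3}\big).\label{track}
\end{equation}
\end{lemma}

\begin{proof}
In the fast time $\Lambda u$ write $U=-\phi'/\phi$ with $\phi''+E\phi=0$. Then $|\phi|^2\im U=\im(-\phi'\bar\phi)$ is nonnegative and has derivative $|\phi|^2\im E$. Normalize $|\phi|^2+|\phi'|^2=1$ at time $u$, so that this quantity equals the left side of (\ref{apriori}). On the preceding fast-time interval of length $\ell=c/(1+\max|E|)$, the function $\phi$ differs from its tangent line by at most $\ell^2\max|E|\le\ell/8$. The tangent line has root mean square at least $\ell/4$ there. Thus $\int|\phi|^2\ge\ell^3/64$, which proves (\ref{apriori}).

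Eq.~(\ref{contr}) follows from the imaginary part of (\ref{ric}).

For (\ref{track}), fix $u$ and put $U_*=i\sqrt{E(u)}$, so that $\re U_*\le-c$ and $\im U_*\ge c$. The function $X=(U-U_*)/(U+U_*)$ is bounded and satisfies
\[
\dot X=2\Lambda U_*X+2\Lambda U_*\frac{E-E(u)}{(U+U_*)^2}.
\]
Variation of constants gives $|X(u)|\le Ce^{-c\sqrt\Lambda}+C\int_0^\infty\Lambda e^{-c\Lambda r}(Mr+\eta r^{1/3})\,dr$. Finally, $|U(u)+U_*|\le C$ by (\ref{apriori}).
\end{proof}

Let the population be stationary. We consider the stimuli $I_0\to I_0+\sigma\varepsilon(t)$, labeled $m=0$, and $\sigma\to\sigma(1+\varepsilon(t))$, labeled $m=1$. Let $H_m(t)$ be the linear response of the rate to a unit step. The transmission function is
\begin{equation}
\chi_m(\omega)=\int_0^\infty\dot H_m(t)e^{-i\omega t}\,dt .
\end{equation}
A unit pulse at time $0$ displaces $V$ by $Qz(0)^m$. The rate is twice the phase density at $\pi$, and the Fourier coefficients of that density are the moments of $w=e^{i\theta}=(1+iV)/(1-iV)$. Hence
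\begin{equation}
\dot H_m(t)=\frac{2Q}{\pi}\re\sum_{l\ge1}(-1)^l\,\E X_l,\qquad X_l=z(0)^m\frac{\partial w(t)^l}{\partial V(0)} .\label{fourier}
\end{equation}

For a real path $\zeta$ with $\zeta,\dot\zeta\in L^2(\mathbb R)$ put $\mathcal I(\zeta)=2^{-1/2}\int(\dot\zeta+\zeta)\,d\mathcal W$ and $|\zeta|_*^2=\frac12\int(\dot\zeta+\zeta)^2$. The Cameron-Martin theorem \cite{Bogachev} states that, for real $a$, expectations are unchanged if $z$ is replaced by $z+a\zeta$ and the weight
\[
\mathcal E=\exp\big(-a\mathcal I(\zeta)-a^2|\zeta|_*^2/2\big)
\]
is inserted. If $\zeta(u)=\int e^{-|u-u'|}k(u')\,du'$, then $\mathcal I(\zeta)=\int kz$ and $|\zeta|_*^2=\int k\zeta$.

\begin{lemma}\label{lem4}
Let $\zeta>0$ and $\im a>0$. The series (\ref{fourier}) converges absolutely, and
\begin{equation}
\dot H_m(t)=\frac Q\pi\lim_{n\to\infty}\im\E\Big[\mathcal E\,(z(0)+a\zeta(0))^m\exp\Big(2\Lambda\int_0^tU_n\Big)\Big].\label{resp}
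\end{equation}
Here $U_n$ solves (\ref{ric}) on $[-1,\infty)$ with $E=(j+z+a\zeta)/\sqrt\Lambda$, starting from some random point of the closed upper half-plane.
\end{lemma}

\begin{proof}
Let $\zeta_n$ be $\zeta$ times a linear cutoff that is zero before time $-n-1$ and one after time $-n$. Drive the neuron with $z+a\zeta_n$. Then
\[
\dot w=\tfrac i2\big[Q(j+z+a\zeta_n)(1+w)^2-(1-w)^2\big],\qquad \partial_V=\tfrac i2(1+w)^2\partial_w .
\]
For $\im a\ge0$ the solution stays in the closed unit disc. So $X_l$ is holomorphic in $a$ for $\im a>0$ and continuous up to the real axis. It is bounded by $\exp(C+C\max_{[0,t]}|z|)$, locally uniformly in $a$. Its expectation with the weight belonging to $\zeta_n$ is constant for real $a$, and therefore for all $\im a\ge0$.

For $\im a>0$, Eq.~(\ref{apriori}) bounds $1/(1-|w(t)|)$ by a polynomial in $\max_{[-1,t]}|z|$. We may thus sum over $l$ under the expectation, using $1+2\sum_l(-w)^l=-iV$ and $\partial V(t)/\partial V(0)=\exp(2\Lambda\int_0^tU)$. As $n\to\infty$ the weights converge to $\mathcal E$ in $L^2$. The other factors stay bounded in $L^2$ by (\ref{apriori}) and (\ref{contr}).
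\end{proof}

All our estimates of (\ref{resp}) will be uniform in $U_n(-1)$, so we drop the index $n$.

\section{Results}

\subsection{Time resolution for the generalized $\theta$-neuron}

\begin{theorem}\label{th1}
There is an absolute constant $c_*>0$ such that the following holds for all $I_0$, all $\sigma,\tau,\tau_c>0$, every spike phase $\theta_s$ and every bounded $C^1$ onset term with $\psi'(\pm\infty)=0$. Time is in units of $\tau_c$.
\begin{enumerate}
\item[(a)] For every sufficiently large $\rho$ there is an ensemble $q\le1/\pi$ with $M_\rho(q)\ge e^{c_*\rho}$.
\item[(b)] Outside a meagre set of ensembles, there is no $t_0<c_*$ such that (\ref{series}) holds for all $t\ge t_0$, whatever the order of summation.
\item[(c)] The space $\mathcal H$ has no Schauder basis of eigenfunctions of $L$.
\end{enumerate}
\end{theorem}

We construct an approximate eigenfunction whose flux is exponentially larger than its error. The phase serves as the evolution variable, which is why no analyticity of $\psi$ is needed.

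\subsubsection{An approximate eigenfunction}

For large fixed $z$ the neuron rotates with period $T(z)=\int dV/(V^2+Q(j+z)+\Psi)$. Since $\Psi$ is bounded, $T(z)\sim\pi(Qz)^{-1/2}$ and $-zT'(z)/T(z)\to1/2$ as $z\to\infty$.

Fix a small absolute constant $\delta$ and let $\rho\to\infty$. Define
\begin{equation}
h=\frac{2}{\delta^3\rho},\qquad z_0=\sqrt{\delta/h},\qquad z=z_0(1+\delta x),\qquad s(\theta)=\delta^{-3}\int_{\theta_s}^\theta\frac{d\theta'}{v(\theta',z_0)}\quad(\theta\in\mathbb R).
\end{equation}
One turn increases $s$ by $\Delta=T(z_0)/\delta^3$, which is of order $h^{1/4}$. Put $\kappa(s)=z_0g(\theta)/v(\theta,z_0)$. For large $\rho$ we have $0\le\kappa\le2$, $v(\theta,z_0)\ge2$ and $v(\theta,z)=v(\theta,z_0)/b$. The function $\kappa$ has period $\Delta\to0$ and mean $-z_0T'(z_0)/T(z_0)\to1/2$. So, uniformly on $[0,7]$,
\begin{equation}
A(s)\to-\frac{s(s+2)}{4(1+s)},\qquad B(s)\to\frac{s^3(s+4)}{48(1+s)} .\label{AB}
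\end{equation}
The parameters of the neuron have disappeared from these limits. We write $\approx$ for equality up to an error of at most $1/200$, valid once $\delta$ is below an absolute constant and $\rho$ is large.

For $r\in[0.9,1]$ put
\[
\mu=i+\delta r,\qquad\lambda=-\frac{\mu}{\delta^4h},\qquad\text{so that}\quad\re\lambda=-\frac{r\rho}2,\quad\im\lambda=-\frac{\rho}{2\delta}.
\]
For any function $W(s,x)$ the change of variables gives
\begin{equation}
\delta^3v(\theta,z_0)\,\gamma\,(\lambda-L)\frac{W}{\gamma v}=W_s+\delta^3\lambda bW-h(bW)_{xx}-\delta^2(dW)_x .\label{conj}
\end{equation}
Take $W=\exp[(\mu s/\delta+S)/h]$ with $S$ from Lemma~\ref{lem2}. Because $b=1-\delta\kappa xb$, the right side of (\ref{conj}) equals $(S_s-\mathcal N[S])W/h$. By (\ref{S0}) and (\ref{AB}), for real $|x|\le16$,
\begin{equation}
h\log|W|\approx rs-\frac{x^2}{4(1+s)}-\frac{s^3(s+4)}{48(1+s)} .\label{size}
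\end{equation}
The right side is at most $7$ everywhere and at most $1/10$ for $s\le1/10$. It is nonpositive for $s\ge6$ and for $|x|\ge15$.

Choose smooth cutoffs with values in $[0,1]$. Let $\varphi_1(s)$ be supported in $(0,7)$ and equal to one on $[1/10,6]$. Let $\varphi_2(x)$ be supported in $(-16,16)$ and equal to one on $[-15,15]$. We wind the packet around the circle:
\begin{equation}
p_1(\theta,z)=\frac1{\gamma v}\sum_{n\in\mathbb Z}(\varphi_1\varphi_2W)(s(\theta)+n\Delta,x),\qquad q_1=(\lambda-L)p_1 .
\end{equation}
Each term of $q_1$ contains either the residual of Lemma~\ref{lem2} or a derivative of a cutoff. On the support, $1/\gamma\le Ce^{2\delta/h}$. The number of terms and all remaining factors are bounded by powers of $1/h$. Therefore (\ref{size}) gives
\begin{equation}
\|q_1\|_\infty\le e^{0.11/h}.\label{q1}
\end{equation}

\subsubsection{Its flux}

The flux is a sum over turns,
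\[
\Phi(p_1)=\delta z_0\sum_n\varphi_1(n\Delta)\int\varphi_2(x)W(n\Delta,x)\,dx .
\]
We evaluate each integral and then exclude cancellation between the turns.

Let $|\mu-i|\le1/10$. The critical point $2(1+s)\mu A$ of $S_0$ has modulus below $35$. On $|x|\le45$ the $x$-derivatives of $S_1$ are $O(\delta)$, by Cauchy's estimates. So $S$ has a unique critical point $x_c(s,\mu)$ in this disc. It lies within $O(\delta)$ of that of $S_0$, and it is $C^1$ in $s$ and holomorphic in $\mu$. Also $\re S_{xx}\le-1/20$ throughout the disc. Put $G(s,\mu)=\mu s/\delta+S(s,x_c)$.

For $\mu=i+\delta r$ we have $\re x_c=O(\delta)$. Move the segment $[-15,15]$ vertically until it passes through $x_c$. On the two vertical sides, $\re S_0$ is largest at the real end, up to $O(\delta)$. By (\ref{size}), these sides and the intervals $15\le|x|\le16$ contribute $O(e^{0.01/h})$. By Laplace's method the shifted segment contributes $e^{G/h}$ times a factor of modulus between $c\sqrt h$ and $C\sqrt h$. The critical value of $S_0$ is $\mu^2(B+(1+s)A^2)$, so
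\begin{equation}
\re G\approx rs-s^2(s+3)/12 .\label{G}
\end{equation}

For those $n$ with $\varphi_1(n\Delta)>0$, set $\ell_n(r)=\re G(n\Delta,i+\delta r)+h\log\varphi_1(n\Delta)$. We have $\partial_sG=\mu/\delta+S_s(s,x_c)$. The last term is holomorphic and bounded by an absolute constant on $|\mu-i|\le1/10$. Hence $\partial_r\partial_sG=1+O(\delta)$, and $\ell_n'-\ell_{n'}'\ge\Delta/2$ whenever $n>n'$. There are $O(\Delta^{-2})$ pairs of indices. The set of $r$ for which some pair satisfies $|\ell_n-\ell_{n'}|\le h^{7/8}$ thus has measure $O(h^{7/8}\Delta^{-3})=O(h^{1/8})$.

The set of $r$ for which $\lambda$ lies within $1/n(\rho)$ of an eigenvalue has measure at most $4/\rho$. We fix $r\in[0.9,1]$ outside both sets. The largest of the numbers $e^{\ell_n/h}$ then exceeds every other by the factor $\exp(h^{-1/8})$, so one turn dominates the sum. Taking $n\Delta$ close to $1$ in (\ref{G}) shows that $\max_n\ell_n>0.55$. We conclude that
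\begin{equation}
|\Phi(p_1)|\ge e^{0.54/h}.\label{p1}
\end{equation}

It remains to leave the distribution of the noise unperturbed. Let a bar denote the average over $\theta$. Then $\bar q_1=(\lambda-\mathcal O)\bar p_1$. Since $\mathcal O$ is self-adjoint,
\[
\|\bar p_1\|\le\|\bar q_1\|/|\im\lambda|,\qquad\|\partial_z\bar p_1\|^2\le|\lambda|\,\|\bar p_1\|^2+\|\bar q_1\|\,\|\bar p_1\|\le C\|\bar q_1\|^2
\]
in $L^2(\gamma)$. Integrating $\partial_z\bar p_1$ over its support gives $\|\bar p_1\|_\infty\le e^{2\delta/h}\|q_1\|_\infty$. Put $p_2=p_1-\bar p_1$ and
\[
q_2=(\lambda-L)p_2=q_1-\bar q_1-\bar p_1\,\partial_\theta v .
\]
Then $\bar q_2=0$. By (\ref{q1}) and (\ref{p1}), $\|q_2\|_\infty\le e^{0.12/h}$ and $|\Phi(p_2)|\ge e^{0.52/h}$. Eq.~(\ref{flux}) now shows that $q_2\ne0$ and
\begin{equation}
|\hat\nu_{q_2}(\lambda)|\ge e^{0.4/h}\|q_2\|_\infty=e^{\delta^3\rho/5}\|q_2\|_\infty .\label{key}
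\end{equation}

\subsubsection{Proof of Theorem \ref{th1}}

Let $c_*=\delta^3/6$.

(a) We have $\re\lambda\ge-\rho/2$, and $\lambda$ is at distance at least $1/n(\rho)$ from the spectrum. The definition of $M_\rho$ therefore gives $|\hat\nu_{q_2}(\lambda)|\le n(\rho)M_\rho(q_2)$. Let $u$ be the real or the imaginary part of $q_2/\|q_2\|_\infty$, whichever has the larger $M_\rho$. Both $(1\pm u)/2\pi$ are ensembles bounded by $1/\pi$. By (\ref{key}), one of them has $M_\rho\ge e^{\delta^3\rho/5}/(4\pi n(\rho))$. By Lemma~\ref{lem1} this exceeds $e^{c_*\rho}$ for large $\rho$.

(b) Fix $0\le t_0<t_1<c_*$. Let $\mathcal A_N$ be the set of ensembles for which $|a_k(q)|\le Ne^{-t_0\re\lambda_k}$ for all $k$ and (\ref{series}) holds for $t\ge t_1$. By Lemma~\ref{lem1} the series then converges absolutely and uniformly in $q$, so $\mathcal A_N$ is closed. A convergent series has bounded terms. Hence every ensemble that satisfies (\ref{series}) for $t\ge t_0$ lies in some $\mathcal A_N$.

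Suppose that $\mathcal A_N$ has an interior point $q_*$. Then there is $\eta\in(0,1)$ such that $(1-\eta)q_*+\eta q\in\mathcal A_N$ for every ensemble $q\le1/\pi$. By linearity all these $q$ lie in $\mathcal A_{2N/\eta}$. Treating $t\le t_1$ and $t\ge t_1$ separately in the definition of $M_\rho$ gives
\[
M_\rho(q)\le e^{t_1\rho}\Big(\max_{[0,t_1]}|\nu_q|+2\sum_k|a_k(q)|e^{t_1\re\lambda_k}\Big)\le Ce^{t_1\rho},
\]
which contradicts (a). So each $\mathcal A_N$ is nowhere dense. Take the union over $N$ and over a sequence $t_0\uparrow c_*$.

(c) Suppose that such a basis exists. Each $q$ is then a sum of eigenfunction components $q^{(k)}$ with $\|q^{(k)}\|\le C\|q\|$. For any $t>0$,
\[
(\lambda-L)^{-1}q=\int_0^te^{-\lambda u}e^{uL}q\,du+\sum_k\frac{e^{(\lambda_k-\lambda)t}}{\lambda-\lambda_k}\,q^{(k)} .
\]
Lemma~\ref{lem1} and Eq.~(\ref{lap}) give $|\hat\nu_{q_2}(\lambda)|\le C_t\,\rho\,n(\rho)e^{t\rho}\|q_2\|_\infty$. For $t<c_*$ this contradicts (\ref{key}). \qed

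\subsection{Transmission functions of the classical $\theta$-neuron}

The method of \cite{NGW} represents the transmission function, and with it the step response, in the form
\begin{equation}
\chi_m(\omega)=\sum_k\frac{c_k}{1-i\omega/\lambda_k},\qquad H_m(t)=H_m(\infty)-\sum_kc_ke^{\lambda_kt}.\label{trans}
\end{equation}
The sums run over the distinct nonzero eigenvalues. Thus $c_k$ is the contribution of one mode to the static gain.

\begin{theorem}\label{th2}
Let $\psi=0$, $\theta_s=\pi$ and $m\in\{0,1\}$. Fix $I_0/\sigma$ and let $\Lambda=(\sigma\tau_c^2/\tau^2)^{2/3}\to\infty$. Put $\Gamma_*=3\cdot2^{-5/3}$. Time is in units of $\tau_c$.
\begin{enumerate}
\item[(a)] Both $\sup_\omega|\chi_m(\omega)|$ and $\sup_t|H_m(t)|$ are at most $e^{o(\Lambda)}$.
\item[(b)] Fix $0\le t_0<1/3$. If the second series in (\ref{trans}) represents $H_m(t)$ for all $t>t_0$, then
\begin{equation}
\sum_k|c_k|e^{t_0\re\lambda_k}\ge\exp\big[\big(\Gamma_*(\tfrac13-t_0)-o(1)\big)\Lambda\big],\label{main2}
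\end{equation}
where the left side may be infinite.
\item[(c)] If the first series in (\ref{trans}) represents $\chi_m$, then $\sum_k|c_k|\ge\exp[(2^{-5/3}-o(1))\Lambda]$.
\end{enumerate}
\end{theorem}

We show that every mode present in the response decays at least like $e^{-\Gamma_*\Lambda t}$, to leading order in the exponent. At large fixed times, however, the response itself is still at least about $e^{-\Gamma_*\Lambda(t-1/3)}$.

Both steps use one inequality. Let $\varpi=e^{i\pi/3}$ and
\[
F(\xi)=2\varpi^2+\varpi\xi-2i\sqrt{\varpi+\xi}=\xi^2/4+O(\xi^3),\qquad\xi\in\mathbb R .
\]
With $u=2\im\sqrt{\varpi+\xi}>0$ one finds
\[
\xi=\frac{(1-u^2)(3+u^2)}{4u^2},\qquad\re F=u-1+\frac\xi2=\frac{(u-1)^2(3+6u-u^2)}{8u^2}.
\]
Thus $|\xi|\ge\frac{\sqrt3}{2}|u-1|$ and $\re F\ge-(u-1)^2/8$. It follows that
\begin{equation}
\re F(\xi)\ge-\xi^2/6 .\label{ineq}
\end{equation}

\subsubsection{Decay of the modes}

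Fix $y>0$ and put $\Gamma(y)=\min_{x\in\mathbb R}\,[x^2/4+2\im\sqrt{x+iy}\,]$. We claim that, uniformly in $t\ge0$,
\begin{equation}
\Lambda^{-1}\log|\dot H_m(t)|\le\frac{y^2(t+3)}4-\big(\Gamma(y)-o(1)\big)(t-2)_++o(1).\label{upper}
\end{equation}

Apply Lemma~\ref{lem4} with $a=iy\sqrt\Lambda$ and $\zeta(u)=\exp(-\operatorname{dist}(u,[-1,t]))$. Then $|\mathcal E|=e^{\Lambda y^2(t+3)/4}$, and $E=(j+z)/\sqrt\Lambda+iy$ on $[-1,t]$. Let $b_n\le1$ be the supremum of $\exp(-\Lambda\int_n^{n+1}y/\im U)$ over all starting points $U(n)$ in the upper half-plane. It depends only on the noise during $[n,n+1]$. Let $N=(\lfloor t\rfloor-1)_+$ and $P_u=(1+\max_{[u-1,u]}|z|)^4$. By (\ref{apriori}) and (\ref{contr}), the integrand of (\ref{resp}) has modulus at most
\[
C\sqrt\Lambda\,|\mathcal E|\,P_0\,b_0\cdots b_{N-1}\,P_t .
\]
By the Markov property, $\E[P_0b_0\cdots b_{N-1}P_t]\le C\|\mathcal T\|^N$. Here $\mathcal T\phi(z)=\E[b_0\phi(z(1))\,|\,z(0)=z]$ acts on $L^2(\gamma)$.

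Split $\mathcal T$ according to whether the $C^{1/3}$ norm of $z$ on $[0,1]$ is at most $M\sqrt\Lambda$. On that event, Eq.~(\ref{track}) and the identity $y/\re\sqrt E=2\im\sqrt E$ give
\[
b_0\le\exp\Big(o(\Lambda)-2\Lambda\int_0^1\im\sqrt{z/\sqrt\Lambda+iy}\;du\Big).
\]
By the Feynman-Kac formula and (G1), this part has norm at most $e^{-\Lambda\Gamma(y)+o(\Lambda)}$. The complementary event has probability at most $Ce^{-cM^2\Lambda}$ by (G2). By H\"older's inequality and (G3), its part obeys a norm bound of the same form, which is negligible for large fixed $M$. This proves (\ref{upper}).

For $y\le1$ we have $\Gamma(y)\ge cy$, and this exceeds $y^2/4$ when $y$ is small. Eq.~(\ref{upper}) then gives $\int_0^\infty|\dot H_m|\le\exp[(5y^2/4+o(1))\Lambda]$. Since $y$ is arbitrarily small, part (a) follows.

Now take $\zeta_*=2^{2/3}$ and $y=\zeta_*\sqrt3/2$, and write $x=\zeta_*(1/2+\xi)$. Since $\zeta_*^{1/2}=\zeta_*^2/2$, Eq.~(\ref{ineq}) gives
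\[
\Gamma(y)-\frac{y^2}4=\frac{\zeta_*^2}{2}\min_\xi\Big[\frac34+\frac{\xi^2}2+\re F(\xi)\Big]=\frac{3\zeta_*^2}8=\Gamma_* .
\]
Therefore
\begin{equation}
|\dot H_m(t)|\le e^{C\Lambda}e^{-(\Gamma_*-o(1))\Lambda t}\qquad\text{for all }t\ge0.\label{gap}
\end{equation}

\subsubsection{Size of the response at a fixed time}

Fix $t>0$. We choose the shift that cancels the linear fluctuations in (\ref{resp}). Let $\zeta$ be the positive solution of
\begin{equation}
\zeta(u)=(\mathcal C\zeta^{-1/2})(u),\qquad(\mathcal Ck)(u)=\int_0^te^{-|u-u'|}k(u')\,du' .\label{EL}
\end{equation}
It exists because the right side contracts the metric $\|\log\zeta_1-\log\zeta_2\|_\infty$ on $[0,t]$ by the factor $1/2$. Eq.~(\ref{EL}) extends $\zeta$ to a positive Lipschitz function on $\mathbb R$ with exponential tails. Unmarked integrals below are over $[0,t]$.

We need two properties of $\zeta$. First, the symmetric operator $\zeta^{-3/4}\mathcal C\zeta^{-3/4}$ on $L^2[0,t]$ has a positive kernel and fixes the positive function $\zeta^{1/4}$. Its norm is therefore one. With $Y=j+z$ this implies
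\begin{equation}
\E\exp\Big(\eta\int\zeta^{-3/2}Y^2\Big)<\infty\qquad\text{for }\eta<1/2 .\label{mom}
\end{equation}
Second, $2\zeta^{1/2}\le k\zeta+1/k$ for any constant $k>0$. Since $\mathcal C$ is positive definite,
\[
\int k\zeta=\int k\,\mathcal C\zeta^{-1/2}\le\frac12\int k\,\mathcal Ck+\frac12\int\zeta^{-1/2}\mathcal C\zeta^{-1/2}=k^2(t-1+e^{-t})+\frac12\int\zeta^{1/2}.
\]
The choice $k=2^{-1/3}$ yields
\begin{equation}
\frac34\int\zeta^{1/2}\le\Gamma_*\Big(t-\frac{1-e^{-t}}3\Big).\label{third}
\end{equation}

Apply Lemma~\ref{lem4} with this $\zeta$ and $a=\varpi\sqrt\Lambda$, at the times $t+s/\Lambda$ with $0\le s\le1$. Then
\[
\mathcal E=\exp\Big(-\varpi\sqrt\Lambda\int\zeta^{-1/2}z-\frac{\varpi^2\Lambda}2\int\zeta^{1/2}\Big),\qquad E=\zeta\,(\varpi+\xi),\quad\xi=\frac{Y}{\sqrt\Lambda\,\zeta}.
\]
Put $\epsilon=U-i\sqrt E$. Eq.~(\ref{ric}) gives $2\Lambda\epsilon=\dot U/U+\Lambda\epsilon^2/U$, and the definition of $F$ gives $2i\sqrt E=\zeta^{1/2}(2\varpi^2+\varpi\xi-F(\xi))$. We obtain the exact identity
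\begin{equation}
\mathcal E\exp\Big(2\Lambda\int U\Big)=Z_\Lambda\,\frac{U(t)}{U(0)}\exp\Big(\Lambda\int\frac{\epsilon^2}U-\Lambda\int\zeta^{1/2}F(\xi)\Big),\label{exact}
\end{equation}
with the deterministic factor
\[
Z_\Lambda=\exp\Big(\tfrac32\varpi^2\Lambda\int\zeta^{1/2}+\varpi j\sqrt\Lambda\int\zeta^{-1/2}\Big),\qquad\log|Z_\Lambda|=-\tfrac34\Lambda\int\zeta^{1/2}+O(\sqrt\Lambda).
\]

Let $\|Y\|$ be the $C^{1/3}$ norm on $[-1,t+1]$. Consider first the event $\|Y\|>M\sqrt\Lambda$. The weight has $L^2$ norm $e^{O(\Lambda)}$. By (\ref{apriori}) and (\ref{contr}), the other factors in (\ref{resp}) are bounded by a polynomial in $\Lambda$ and $\|Y\|$. By (G2), this event contributes $o(|Z_\Lambda|)$ to the expectation once $M$ is a large enough constant.

On the event $\|Y\|\le M\sqrt\Lambda$, Lemma~\ref{lem3} gives $c\le|U|\le C$ and $|\epsilon|\le C(\Lambda^{-1}+\|Y\|\Lambda^{-5/6})$ on $[0,t+1]$. By (\ref{exact}) and (\ref{ineq}), the integrand of (\ref{resp}) divided by $\Lambda^{m/2}Z_\Lambda$ has modulus at most
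\[
C\exp\Big(C\Lambda^{-2/3}\|Y\|^2+\frac16\int\zeta^{-3/2}Y^2\Big).
\]
By (G2), Eq.~(\ref{mom}) and H\"older's inequality, this bound stays bounded in $L^2$ as $\Lambda\to\infty$. For each noise path, the same quotient converges to
\[
(\varpi\zeta(0))^m\Big(\frac{\zeta(t)}{\zeta(0)}\Big)^{1/2}\exp\Big(-\frac14\int\zeta^{-3/2}Y^2\Big)e^{\Omega s},\qquad\Omega=2\varpi^2\zeta(t)^{1/2},
\]
uniformly in $s$ and in $U(-1)$. The factor $e^{\Omega s}$ comes from the interval $[t,t+s/\Lambda]$. The random factor in the limit is positive, so its mean does not vanish. By uniform integrability there is a complex constant $D\ne0$ such that, uniformly in $0\le s\le1$,
\begin{equation}
\dot H_m(t+s/\Lambda)=\Lambda^{(3+m)/2}\,\im\big[Z_\Lambda\big(De^{\Omega s}+o(1)\big)\big].
\end{equation}
Since $\Omega$ is not real, the curve $s\mapsto\int_0^se^{\Omega s'}ds'$ lies on no line through the origin. Whatever the phase of $Z_\Lambda$, there is thus an $s\in[0,1]$ with $|H_m(t+s/\Lambda)-H_m(t)|\ge c|Z_\Lambda|$. By (\ref{third}),
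\begin{equation}
|H_m(t+s/\Lambda)-H_m(t)|\ge\exp\Big[-\Gamma_*\Lambda\Big(t-\frac{1-e^{-t}}3\Big)-o(\Lambda)\Big].\label{lower}
\end{equation}

\subsubsection{Proof of Theorem \ref{th2}}

Part (a) was proved above. For (b), let $\Sigma$ be the left side of (\ref{main2}), which we may assume finite. The Laplace transform of $H_m(\infty)-H_m$ over $(t_0,\infty)$ then has a pole at each $\lambda_k$ with $c_k\ne0$. By (\ref{gap}), all these eigenvalues satisfy $\re\lambda_k\le-(\Gamma_*-o(1))\Lambda$. For fixed $t>t_0$, the left side of (\ref{lower}) is therefore at most $2\Sigma\,e^{-(\Gamma_*-o(1))\Lambda(t-t_0)}$. Hence
\[
\liminf_{\Lambda\to\infty}\Lambda^{-1}\log\Sigma\ge\Gamma_*\Big(\frac{1-e^{-t}}3-t_0\Big).
\]
Letting $t\to\infty$ proves (b).

For (c), we may assume $\sum|c_k|<\infty$. The first identity in (\ref{trans}) then extends analytically to $\re(i\omega)>0$. Dividing by $i\omega$ and inverting the Laplace transform gives the second identity for all $t>0$. Now apply (b) with $t_0=0$. \qed

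\section{Summary and Discussion}

We have bounded how far the eigenfunction method of \cite{NGW} can be refined. For the generalized $\theta$-neuron the spectrum is discrete, as was assumed there. The eigenfunctions, however, are never a basis. For generic ensembles the series for the rate is not valid from any time below $c_*\tau_c$ onward. The constant $c_*$ does not depend on the mean input, the noise amplitude, the spike phase or the rapidness of the AP onset, so no adjustment of these removes the obstruction.

For the classical $\theta$-neuron the effect appears in the transmission functions for mean and noise modulations themselves. With the other parameters fixed and $\tau_c\to\infty$, the number of digits lost to cancellation in the series grows at least like $\tau_c^{4/3}$. The eigenvalues alone are then a poor guide to response speed: by (\ref{gap}) and (\ref{lower}), an estimate from the slowest contributing mode misses a delay of at least $\tau_c/3$. To indicate the scale, $\sigma=0.3$, $\tau=3\,$ms and $\tau_c=100\,$ms give $\Lambda\approx48$. The leading term of the bound then corresponds to about six decimal digits, although we have not quantified the $o(1)$ corrections.

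Our results do not show that the curves computed in \cite{NGW} are wrong. For $\tau_c=1.5\,$ms one has $\Lambda\approx0.2$, outside the range of Theorem~\ref{th2}. A finite matrix can also approximate the resolvent on the imaginary axis well while its individual modes are ill-conditioned. Methods that solve the linear response equation directly, such as that of \cite{Franzen}, are not subject to our bounds.

Three questions remain open. First, the value of $c_*$ from our proof is far too small to be of numerical use, and we have not shown that the series converges after some larger multiple of $\tau_c$. Second, Theorem~\ref{th1} does not decide whether the eigenfunctions are complete, so it does not distinguish divergence of the series from convergence to the wrong function. Third, we have not decided whether the series for the two particular stimuli of \cite{NGW} diverge at fixed parameters, as opposed to having the exponentially large coefficient sums of Theorem~\ref{th2}.

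\end{document}
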